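# Min-Cost Bipartite Matchings with Õ(n) Bids, Õ(n) Space, and Õ(n²) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A vertex of a bipartite graph *bids* by naming its cheapest partner at the prices it is shown. Consider an $n\times n$ assignment problem whose costs are read-only integers of magnitude at most $C$. Weight scaling solves it in linear working space, but scans each row about $\sqrt n$ times per scale and takes time $\tilde O(n^{2.5})$. The published algorithms that take time $\tilde O(n^2)$ store data for every edge.

We give a Las Vegas algorithm that learns the costs through only $\tilde O(n)$ bids and runs in time $\tilde O(n^2)$ and working space $\tilde O(n)$. Both rows and columns bid, and each bid may be shown its own prices. Here $\tilde O$ hides factors polylogarithmic in $nC$, and all three bounds are optimal up to such factors. The algorithm extends to transportation problems with integer masses.

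It follows that the quantum query complexity of the assignment problem is $n^{3/2}$, up to the same factors. It also follows that a min-cost matching of size $s$ in a bipartite graph with $m$ edges, balanced or not, can be found in expected time $\tilde O(m+s^2)$ and working space $\tilde O(s)$, given read-only sorted adjacency lists.

## 1 Introduction

Let $G=(X,Y;E)$ be a bipartite graph with no isolated vertices. We call the vertices of $X$ *rows* and those of $Y$ *columns*, and we put $n:=\max(|X|,|Y|)$ and $m:=|E|$. Each edge has an integer cost $c(x,y)$ of magnitude at most $C>1$. We consider two problems.

**Transportation (Trans)** The graph is complete, each vertex $v$ has a positive integer mass $b(v)$, and each side has total mass $U$. A *plan* puts nonnegative flows on the edges so that the flows at each vertex $v$ sum to $b(v)$. Compute an integral plan of minimum cost. The assignment problem is the case of unit masses.

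**Imperfect Assignments (ImpA)** The graph is arbitrary, and a target $t\ge1$ is given. Compute a min-cost matching of size $s:=\min(t,\nu(G))$, where $\nu(G)$ is the maximum size of a matching.

The input is read-only, and *space* means working storage, in words of $O(\log(nCU))$ bits. The notation $\tilde O$ hides factors polylogarithmic in $nCU$, or in $nC$ for matching problems.

In a *bid*, we pick a vertex $v$ and an offset $\pi(w)$ for each vertex $w$ on the other side. We are told a $w$ that minimizes $c(v,w)+\pi(w)$, together with $c(v,w)$. A bid takes one scan of a row or column of the cost matrix. Bids by rows are the demand queries of auction theory. Bids by both sides are the steps of the forward/reverse auction of Bertsekas and Castañon [2].

### 1.1 Known algorithms

The weight-scaling algorithm of Gabow and Tarjan [9] solves the assignment problem in time $O(n^{2.5}\log(nC))$, and it can be run in $O(n)$ working space. Ramshaw and Tarjan [17] carried weight scaling over to **ImpA**, with time $O(m\sqrt s\log(sC))$ and space $O(m)$. These algorithms sweep the edges about $\sqrt n$ or $\sqrt s$ times per scale.

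Later algorithms are faster. Van den Brand et al. [4] achieve time $\tilde O(m+n^{1.5})$, Chen et al. [5] achieve $m^{1+o(1)}$ for polynomially bounded costs, and a preprint of Wice [20] achieves $\tilde O(m)$. They keep a flow, a slack, or a place in a data structure for every edge. When the costs are computed on demand, as distances usually are, this storage is far larger than the input.

For bids, the benchmark is $O(n^{3/2})$, even without costs; Nisan [15] asked whether it can be improved when only rows bid. Blikstad et al. [3] found maximum matchings with $\tilde O(n)$ queries of a more global kind, each of which may involve all $n^2$ entries.

### 1.2 Saving time, space, and bids together

Our main result, Theorem 13, solves **Trans** with $\tilde O(n)$ bids, $\tilde O(n^2)$ time, and $\tilde O(n)$ space. Thus each entry of the matrix is read polylogarithmically often on average, and almost none is remembered. Up to polylogarithmic factors, the time is that of reading the matrix and the space is that of storing the answer. The number of bids is also near-optimal: identifying a hidden permutation of zeros in a 0/1 matrix takes $\Omega(n\log n)$ bits, and a bid returns $O(\log n)$.

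Corollary 14 gives a quantum algorithm with $\tilde O(n^{3/2})$ queries to the costs. The best earlier bound that we know for general costs is $\tilde O(n^{11/6})$ [18]. Theorem 18 solves **ImpA** in time $\tilde O(m+s^2)$ and space $\tilde O(s)$.

The algorithm uses Dijkstra searches and random walks. It attaches *springs* to $\tilde O(n)$ edges, and the springs hold the prices in place. Each vertex depends, through a short random walk, on a distribution over springs. When the walks from a row and a column tend to end in the same places, the difference between their prices is pinned down, so the edge between them need not be examined again until those springs move. When they do not, and the edge is nearly tight, we give it a spring. Such a spring raises an entropy of total range $\tilde O(n)$ and costs very little energy. Springs that move or break release energy. Comparing the entropy with the energy bounds all of the work.

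The results have three limitations. Columns must bid as well as rows, so Nisan's one-sided question remains open. The time is near-linear only for dense instances. And the hidden powers of the logarithm are large. Appendix A credits the ideas that we borrow and lists some open problems.

## 2 From plans to springs

Through Section 6 we consider **Trans**. Given prices $p$ at the vertices, the *net cost* of an edge is $c_p(x,y):=c(x,y)-p(x)+p(y)$, and the *value* of the prices is
$$\mathrm{val}(p):=\sum_{x\in X}b(x)p(x)-\sum_{y\in Y}b(y)p(y).$$
The prices are *feasible* when all net costs are nonnegative. No plan costs less than the value of feasible prices.

Our flows $f$ will be nonnegative but will have small imbalances. Let $\beta(v)$ be the total flow at $v$ minus $b(v)$. For any prices,
$$c(f)=\mathrm{val}(p)+\sum_e f(e)c_p(e)+\sum_{x\in X}p(x)\beta(x)-\sum_{y\in Y}p(y)\beta(y).\tag{1}$$

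Let $\lambda=\Theta(\log(nCU))$ be a power of two that exceeds a sufficiently large constant times $\log(nCU)$. Set
$$\varepsilon:=\frac1{64\lambda^2},\qquad \theta:=\frac{\varepsilon^2}{256},\qquad \Delta:=\frac{n\lambda}{\theta}=O(n\lambda^5).$$

A scaling phase has a parameter $\mu>1/(4\lambda\Delta)$, also a power of two. Let $\kappa_0$ be the least power of two that is at least $4U$. For $0\le j\le\lambda+1$, put
$$\kappa_j:=\kappa_0 2^{-j},\qquad r_j:=\mu/\kappa_j,\qquad R:=\frac{r_\lambda}{4\lambda}.$$
Since $R\ge\mu2^\lambda/(32\lambda U)$, our choice of $\lambda$ gives
$$R\ge200nC\qquad\text{and}\qquad R\ge\mu\Delta.\tag{2}$$

A *spring* $\sigma$ sits on an edge. It has a *level* $j\in\{0,\dots,\lambda\}$, a flow $f_\sigma\ge0$, and a *target* $a_\sigma\in[0,1]$. Its *strain* is
$$\gamma_\sigma:=a_\sigma-f_\sigma/\kappa_j.$$
An edge may carry several springs, and its flow is the sum of theirs. The *energy* is
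$$\Phi:=\frac{c(f)}{\mu}+\frac12\sum_\sigma\gamma_\sigma^2 .$$
The derivative of $\mu\Phi$ with respect to $f_\sigma$ is $c(e)-r_j\gamma_\sigma$, where $e$ is the edge of $\sigma$. So in equilibrium the net cost of $e$ is $r_j\gamma_\sigma$.

A new spring is *wound* by raising its target gradually from 0 to 1, after which it is *finished*. At most one spring is unfinished at any time. A finished spring whose flow is zero is *deleted*, which lowers $\Phi$ by exactly $1/2$.

## 3 Settling the springs

Each spring has a *recorded strain* $\hat\gamma_\sigma$; to *record* the spring is to set $\hat\gamma_\sigma:=\gamma_\sigma$. The *residual digraph* has the vertices of $G$ and one extra node, the *hub*. It has three kinds of links.

- A level-$j$ spring $\sigma$ on $(x,y)$ gives a forward link $x\Rightarrow y$ of length $c(x,y)-r_j\hat\gamma_\sigma+3\varepsilon r_j$.
- If $f_\sigma>0$, it also gives a backward link $y\Rightarrow x$ of length $-c(x,y)+r_j\hat\gamma_\sigma+3\varepsilon r_j$.
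- The hub has a link of length $R$ to and from every vertex.

The *net length* of a link $v\Rightarrow w$ is its length minus $p(v)$ plus $p(w)$. We shift the prices so that the hub always has price zero.

A link is either *admitted* or *waiting*. The hub links are always admitted. Any other link starts waiting when it is created, and again whenever its spring is recorded. Between iterations of the routine *Settle* in Figure 1, the following hold.

**I1** Every admitted link has nonnegative net length.

**I2** Every spring has $|\gamma_\sigma-\hat\gamma_\sigma|<\varepsilon$.

**I3** Every finished spring has positive flow.

```
Settle()
  while some link v ⇒ w is waiting do
    run Dijkstra from w over the admitted links, using net lengths;
    if v ⇒ w closes no negative cycle then
      raise prices and admit v ⇒ w;
    else
      push flow around the simple negative cycle that was found;
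      delete each finished spring on it whose flow is now zero;
      record each other spring on it that violates I2;
    fi;
  od;
```
*Figure 1: The routine Settle*

To raise prices, let $-\alpha$ be the net length of $v\Rightarrow w$, and let $d$ give the distances from $w$. We add $\max(0,\alpha-d(z))$ to the price at each node $z$. The triangle inequality preserves **I1**. Since $d(v)\ge\alpha$, the link $v\Rightarrow w$ acquires nonnegative net length.

The two links of one spring form a cycle of positive length, as do two opposite hub links. So a simple negative cycle contains at least one spring and uses each spring at most once. Let $j^*$ be the largest level of its springs. We push the amount $\delta$ that is the minimum of $\varepsilon\kappa_{j^*}$ and the flows of the springs on its backward links. Flow pushed through the hub is not stored; it just changes the imbalances of two vertices by $\delta$ each.

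The *friction* of a push is $\varepsilon$ times the sum of the absolute changes in strain, plus $2R\delta/\mu$ if the cycle visits the hub. A recording made inside *Settle* is a *disturbance*. Let $F$ be the total friction so far, and let $D$ be the number of deletions.

We say that the state is *at rest* when no link is waiting. The invariants immediately give the following.

**Prop 3.** *At rest, a level-$j$ spring $\sigma$ on an edge $e$ has $\gamma_\sigma\le c_p(e)/r_j+4\varepsilon$. If it is finished, then $|c_p(e)-r_j\hat\gamma_\sigma|\le3\varepsilon r_j$. Every price has magnitude at most $R$, so every edge of $G$ has $|c_p(e)|\le C+2R\le r_\lambda/\lambda$.*

**Prop 4.** *Each push lowers $\Phi$ by at least its friction. If the initial flow is a plan, then $R\|\beta\|_1\le\mu F$. There are at most $F/\varepsilon^2$ disturbances and at most $2(F/\varepsilon^2+D)$ pushes.*

*Proof.* A push changes the strain of a level-$j$ spring on the cycle by $\delta/\kappa_j\le\varepsilon$ in magnitude. By **I2**, the derivative of $\mu\Phi$ in the direction of the push is at most the length of that spring's link minus $2\varepsilon r_j$. The lengths, including those of any hub links, have a negative sum. So the change in $\Phi$ is at most
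$$\sum_{\sigma}\Big(-2\varepsilon\frac{\delta}{\kappa_j}+\frac12\frac{\delta^2}{\kappa_j^2}\Big),$$
less a further $2R\delta/\mu$ if the cycle visits the hub. This proves the first claim.

A push through the hub raises $\|\beta\|_1$ by at most $2\delta$, which proves the second. A spring is disturbed only after pushes have moved its strain by $\varepsilon$ since it was last recorded, which proves the third.

Finally, a push either has $\delta=\varepsilon\kappa_{j^*}$ and hence friction at least $\varepsilon^2$, or causes a deletion, or empties the unfinished spring. Each push of the third kind can be charged to the latest push that added flow to that spring, which is of one of the first two kinds. □

## 4 Walks that decide who must bid

For each level $j\ge1$, we keep a list of all springs created at that level during the current phase, including the deleted ones. The level-$j$ *walk* from a vertex $v$ reads this list once, from the newest spring to the oldest. It ignores springs that do not touch its current vertex. It *takes* a spring that does touch its current vertex with probability $\theta$. On taking a deleted spring, it halts. On taking any other spring, it halts with probability $1/\lambda$, and otherwise crosses to the other end.

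Let $P^j_v$ be the distribution of the vertex where the walk ends. The level-$j$ *overlap* of $v$ and $w$ is
$$\sum_z\min\big(P^j_v(z),P^j_w(z)\big)=1-\tfrac12\|P^j_v-P^j_w\|_1 .$$

An *event* is the creation, disturbance, or deletion of a spring of level $j\ge1$. The event *charges* each vertex the probability that its level-$j$ walk takes that spring. For a creation, this probability is measured after the spring joins the list.

**Prop 5.** *The charges made by one event sum to at most $2\theta$. A walk crosses $3\lambda$ or more springs with probability less than $1/20$.*

*Proof.* Start one walk at each vertex. At each position in the list, the transition matrix of the walks that have not halted is symmetric and substochastic. So the expected number of such walks at any vertex never exceeds 1. A spring has two ends, which gives the first claim. For the second, $(1-1/\lambda)^{3\lambda}\le e^{-3}<1/20$. □

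**Prop 6.** *Consider a moment at rest at which all springs are finished and the ends of an edge $(x,y)$ have level-$j$ overlap at least $1/4$. Consider any later moment at rest. If level-$j$ events in between have charged each of $x$ and $y$ at most $1/20$, then $c_p(x,y)$ has changed by at most $r_j/\lambda$.*

*Proof.* Fix in advance the coins that the walk from $x$ uses at every spring, present or future. The walk stays the same until the first event at a spring that it takes. By the union bound, such an event occurs between the two moments with probability at most $1/20$.

Call the walk *good* if no such event occurs and it crosses fewer than $3\lambda$ springs. It is good with probability at least $9/10$, and the same holds for the walk from $y$. If the possible ends of good walks from $x$ and from $y$ formed disjoint sets, then the overlap would be at most $2/10$. So some good walk from $x$ meets some good walk from $y$ at its end.

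Thus $x$ and $y$ are joined by at most $6\lambda$ finished level-$j$ springs, none of which has been disturbed or deleted. By Prop 3, the price difference across each of them has changed by at most $6\varepsilon r_j$. The sum of these changes is at most $36\lambda\varepsilon r_j\le r_j/\lambda$. □

Write $H$ for entropy in nats, and put
$$\mathcal H:=\sum_{j=1}^{\lambda}\sum_vH(P^j_v),\qquad\text{so that}\qquad0\le\mathcal H\le2n\lambda\ln(2n).$$

**Prop 7.** *Creating a spring of level $j\ge1$ whose ends have level-$j$ overlap at most $3/4$ raises $\mathcal H$ by at least $\theta/8$. A deletion lowers $\mathcal H$ by at most $\theta\lambda/1000$.*

*Proof.* We drop the superscript $j$. A new spring on $(x,y)$ changes only $P_x$ and $P_y$. It replaces $P_x$ by $(1-\theta)P_x+\theta A$, where
$$A:=(1-1/\lambda)P_y+\mathbf 1_x/\lambda .$$
We have $\|P_x-A\|_1\ge1/2-2/\lambda\ge2/5$. By concavity, $H(A)\ge H(P_y)-\ln(2n)/\lambda$. Entropy is 1-strongly concave in the $\ell_1$ norm, so the new entropy at $x$ is at least
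$$(1-\theta)H(P_x)+\theta H(P_y)-\frac{\theta\ln(2n)}{\lambda}+\frac{\theta(1-\theta)}2\cdot\frac4{25}.$$
Adding the symmetric bound for $y$ shows a gain of at least $\theta/8$.

A deletion affects only the walks that take the deleted spring. So it moves each $P_v$ by a total variation distance $\tau_v$, where $\sum_v\tau_v\le2\theta$ by Prop 5. The standard continuity bound says that $H(P_v)$ changes by at most $\tau_v\ln(2n)+\tau_v\ln(e/\tau_v)$. By concavity, these changes sum to at most $2\theta\ln(2en^2/\theta)\le\theta\lambda/1000$. □

**Prop 8.** *Suppose that the lists hold $q=\tilde O(n)$ springs in all. The charges of an event can be computed in time $O(n+q)$. Given $v$, its overlaps with all vertices at all levels can be estimated to within $1/4$ in time $O(\lambda(n\lambda+q))$, with failure probability $2^{-\lambda}$. Both computations take space $O(n\lambda+q)$.*

*Proof.* Deferred to Appendix B. □

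## 5 The scaling phase *Refine*

Figure 2 shows a scaling phase. Its input is an integral plan $f_0$ that uses fewer than $2n$ edges, whose costs are known. Each phase starts with fresh springs, lists, and counters, and with no vertex *content*.

```
Refine(f0, μ)
  put the flow of each edge of f0 on a finished level-0 spring,
    and record it;
  p := 0;  Settle();
  while some vertex v is not content do
    estimate the overlaps of v;
    for each w on the other side, let ℓ(w) be the least level in
      1..λ with estimated overlap ≥ 1/2, or λ+1 if there is none;
    let v bid for the w that minimizes  c_p(v,w) − r_ℓ(w)/λ;
    if that minimum is nonnegative then
      declare v content;
    else
      create a spring of level ℓ(w)−1 on (v,w), with flow and target 0;
      repeat 1/ε times: raise its target by ε, record it, Settle();
      declare it finished, and delete it if its flow is zero;
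    fi;
  od;
  f1 := a min-cost plan on the edges that have ever carried a spring;
  return f1 and p;
```
*Figure 2: The scaling phase Refine*

Two further rules govern the phase.

- A vertex ceases to be content once it has been charged more than $1/20$ in total since it was last declared content.
- Let $Q:=F+D$. As soon as a push or a deletion makes $Q\ge\Delta$, we jump to the computation of $f_1$. We then say that the phase is *interrupted*.

We choose $f_1$ to be integral and to have a forest as its support. Every bid is made at rest, with all springs finished. The creation and winding of one spring is an *episode*, and $N$ denotes the number of episodes begun so far.

## 6 Analyzing the performance

Until Theorem 13, we assume that all estimates of overlaps are accurate to within $1/4$.

Consider an episode on an edge $(x,y)$, and let $\ell$ be the level computed for that edge. If $\ell\le\lambda$, its ends have level-$\ell$ overlap at least $1/4$ at the time of the bid. If $\ell\ge2$, they have level-$(\ell-1)$ overlap at most $3/4$, so Prop 7 applies to the new spring.

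Call the episode *broken* if $\ell\le\lambda$ and, during the episode, level-$\ell$ events charge $x$ or $y$ more than $1/20$.

**Prop 9.** *At most $Q/6$ episodes are broken. Raising the target adds at most $1/2$ to the energy in any episode, and at most $5/\lambda$ in an episode that is not broken. Every completed episode that creates a level-0 spring is broken.*

*Proof.* By Prop 5, a broken episode contains at least $1/(40\theta)$ level-$\ell$ events. These are disturbances and deletions, since the new spring has level $j=\ell-1$. By Prop 4, the number of broken episodes is at most $40\theta(F/\varepsilon^2+D)\le Q/6$.

Raising the target by $\varepsilon$ at strain $\gamma$ adds $\varepsilon\gamma+\varepsilon^2/2$ to $\Phi$. The strain never exceeds the target, so the total is at most $1/2$.

Now suppose that the episode is not broken. We claim that $c_p(x,y)\le4r_j/\lambda$ whenever the state is at rest during it. If $\ell=\lambda+1$, this follows from Prop 3. Otherwise, the net cost was less than $r_\ell/\lambda$ at the time of the bid, and Prop 6 lets it rise by at most $r_\ell/\lambda$. Since $r_\ell=2r_j$, the claim holds.

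By Prop 3, the strain of the new spring is therefore at most $4/\lambda+4\varepsilon$ before each raise. So the raises add at most $5/\lambda$ in total.

The same bound on the strain holds when the winding is complete. But while $Q<\Delta$, Prop 4 and (2) give $\|\beta\|_1\le1$, so no flow exceeds $2U\le\kappa_0/2$. A level-0 spring with target 1 thus has strain at least $1/2$, and its episode must have been broken. □

**Prop 10.** *At all times, $N\le\lambda(\Delta+Q)/100$.*

*Proof.* Let $N'$ count the episodes at levels $j\ge1$. By Prop 7, and because $\ln(2n)\le\lambda/2000$,
$$\frac{N'\theta}8\le2n\lambda\ln(2n)+\frac{D\theta\lambda}{1000}\le\frac{\theta\lambda(\Delta+D)}{1000}.$$
So $N'\le\lambda(\Delta+Q)/125$. By Prop 9, at most $Q/6+1$ episodes are at level 0. The sum is within the stated bound. □

An episode begins only while $Q<\Delta$, so we always have $N\le\lambda\Delta/50+1=O(n\lambda^6)$.

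**Prop 11.** *If Refine is interrupted, then $c(f_1)\le c(f_0)-\mu\Delta/4$. Otherwise, the prices $p$ are feasible and $c(f_1)\le\mathrm{val}(p)+\mu\lambda\Delta$.*

*Proof.* Let $f$ be the final flow. Consider the transportation problem restricted to the edges that have ever carried a spring. It is feasible, because it includes the support of $f_0$. Shortest-path distances in the residual graph of an optimal plan give it optimal prices of magnitude at most $2nC$. Applying (1) with those prices, and then Prop 4 and (2), we get
$$c(f_1)\le c(f)+2nC\|\beta\|_1\le c(f)+\mu F/100 .$$

Suppose that the phase is interrupted, so that $Q\ge\Delta$. The initial energy is at most $c(f_0)/\mu+n$. Pushes and deletions remove at least $F+D/2\ge Q/2$. By Props 9 and 10, winding adds at most
$$\frac{5N}{\lambda}+\frac Q{12}\le\frac Q{10}+\frac Q{12}.$$
Since $c(f)/\mu\le\Phi$, it follows that
$$\frac{c(f_1)}\mu\le\frac{c(f_0)}\mu+n+Q\Big(\frac1{10}+\frac1{12}+\frac1{100}-\frac12\Big)\le\frac{c(f_0)}\mu-\frac\Delta4 .$$

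Now suppose that the phase ends with every vertex content. Fix an edge $(x,y)$, and consider the later of the two bids at which $x$ and $y$ were last declared content. At that time, $c_p(x,y)\ge r_\ell/\lambda$, where $\ell$ is the level that the bidder computed for this edge. Prop 3 rules out $\ell=\lambda+1$, so the level-$\ell$ overlap was at least $1/4$. Since then, neither end has been charged more than $1/20$. Prop 6 shows that $c_p(x,y)\ge0$ at the end. So $p$ is feasible.

Consider a surviving level-$j$ spring $\sigma$ on an edge $e$, and put $\xi:=f_\sigma/\kappa_j$. By Prop 3 and **I2**,
$$f_\sigma c_p(e)\le\mu\,\xi(1-\xi+4\varepsilon)\le\mu .$$
There are at most $N+2n$ springs. The imbalance terms in (1) total at most $R\|\beta\|_1\le\mu F$. Hence
$$c(f_1)\le\mathrm{val}(p)+\mu(N+2n+1.01F)\le\mathrm{val}(p)+\mu\lambda\Delta .\qquad\square$$

**Prop 12.** *Refine makes $O(n\lambda^6)$ bids, uses $O(n\lambda^6)$ words, and takes time $O(n^2\lambda^{15})$ apart from the bids.*

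*Proof.* Deferred to Appendix B. □

**Theorem 13.** *A Las Vegas algorithm solves **Trans**, and finds optimal integer prices, using $O(n\lambda^6)$ words of space. It accesses the costs only through bids by rows and columns. In expectation, it makes $O(n\lambda^8)$ bids and takes time $O(n^2\lambda^{17})$, where $\lambda=\Theta(\log(nCU))$.*

*Proof.* Start with the northwest-corner plan, which uses fewer than $2n$ edges. We read each of their costs with one bid, by making all other offsets large.

Let $\mu$ be the least power of two with $\mu\lambda\Delta\ge2CU$. Call *Refine* repeatedly, passing each output plan to the next call, until a call is not interrupted. Stop if $\mu\lambda\Delta\le1/2$; otherwise, halve $\mu$ and continue.

When we start on a value of $\mu$, the plan is within $2\mu\lambda\Delta$ of optimal. By Prop 11, at most $8\lambda$ calls with that value are interrupted. There are $O(\lambda)$ values of $\mu$, and hence $O(\lambda^2)$ calls. Since a bid takes time $O(n)$, Prop 12 gives the stated bounds.

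At the end, we have an integral plan $f$ and feasible prices $p$ with $c(f)-\mathrm{val}(p)\le1/2$. So $f$ is optimal. We round the prices as Ramshaw and Tarjan do [17]. For every $\alpha\in[0,1)$, the prices $\lfloor p+\alpha\rfloor$ are feasible, because the costs are integers. Their value, averaged over $\alpha$, is $\mathrm{val}(p)$. So for some $\alpha$, their value is an integer within $1/2$ of $c(f)$, and hence equals $c(f)$. Only $O(n)$ choices of $\alpha$ need to be tried.

By Prop 8, all estimates in a run are accurate with probability at least $1/2$. We abandon a run that exceeds its bounds on time, space, or bids. We check the result of any other run by comparing cost with value and letting each row bid once, and we restart if the check fails. □

**Corollary 14.** *The $n\times n$ assignment problem with integer costs of magnitude at most $C$ can be solved, with bounded error, by $\tilde O(n^{3/2})$ quantum queries to the cost matrix.*

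*Proof.* Run the algorithm of Theorem 13, cut off at a constant times its expected number of bids. Answer each bid by quantum minimum finding [8], repeated $O(\lambda)$ times to make errors negligible. This takes $O(\lambda\sqrt n)$ queries per bid. □

Even deciding whether a bipartite graph has a perfect matching takes $\Omega(n^{3/2})$ quantum queries [21], so the exponent is tight.

## 7 Imperfect matchings in unbalanced graphs

We now assume that $G$ is given by read-only adjacency lists for both sides, sorted by neighbor. So we can scan the edges at a vertex, and we can look up any edge in time $O(\log n)$. We reduce **ImpA** to a few instances of **Trans**, each with $\tilde O(s)$ vertices. In such an instance, a bid takes $\tilde O(s)$ lookups, so Theorem 13 solves it in expected time $\tilde O(s^2)$ and space $\tilde O(s)$.

First, grow a matching greedily until it is maximal or has size $t$. If it stops at a size $g<t$, replace $t$ by $\min(t,2g)$. Since $g\le\nu(G)\le2g$, this leaves $s$ unchanged and ensures that $t\le2s$.

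**Prop 15.** *In time $\tilde O(m)$ and space $O(s)$, we can find a set $Z$ of $O(s)$ vertices that touches every edge of some min-cost matching of size $s$.*

*Proof.* Let $M_\tau$ be the greedy matching among the edges of cost at most $\tau$, taken in a fixed order and stopped at size $2t$. If $|M_C|<2t$, its vertices touch every edge, and we take them as $Z$.

Otherwise, binary search finds a $\tau$ with $|M_{\tau-1}|<2t=|M_\tau|$. Let $Z$ consist of the vertices of both matchings. An edge that misses $Z$ costs at least $\tau$, since $M_{\tau-1}$ is maximal. In a matching of size $s$, such an edge can be replaced by an edge of $M_\tau$, because the other $s-1$ edges touch fewer than $2t$ edges of $M_\tau$. □

Let $A:=Z\cap X$. We next select the columns outside $Z$ that the rows of $A$ might need. Add $|A|+1$ fake columns to $Y\setminus Z$, and give every missing edge between $A$ and these columns the cost $C':=2nC$.

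Say that a set $S$ of these columns *suffices* if every matching from a subset of $A$ into the columns can be replaced, at no greater cost, by a matching from the same rows into $S$. If the original matching uses only real edges, then so does its replacement, by the choice of $C'$.

**Prop 16.** *Suppose that $S$ suffices, that $T\subseteq S$, and that $M$ is a min-cost matching of all of $A$ into $T$. Then $S$ still suffices after we remove the columns of $T$ that $M$ leaves unmatched.*

*Proof.* Let $M'$ be a matching into $S$ that uses such a column $y$. Follow the path of $M\oplus M'$ that starts at $y$. Every row is matched in $M$, so the path ends at a column matched in $M$, and all of its columns lie in $T$. Exchanging along this path in $M$ gives another matching of $A$ into $T$, which is no cheaper. So exchanging along it in $M'$ does not raise the cost. That exchange frees $y$, keeps the same rows, and brings in only a column matched in $M$. Repeat for each such $y$. □

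**Prop 17.** *A sufficient set of $\tilde O(s)$ columns can be found in expected time $\tilde O(m+s^2)$ and space $\tilde O(s)$.*

*Proof.* Deferred to Appendix B. □

**Theorem 18.** *Given read-only sorted adjacency lists with integer costs, a Las Vegas algorithm solves **ImpA** in expected time $\tilde O(m+s^2)$ and working space $\tilde O(s)$.*

*Proof.* Apply Prop 17 to $Z\cap X$ and, with the sides exchanged, to $Z\cap Y$. Take the optimal matching of Prop 15. Its edges that leave $Z$ can be moved into the two sufficient sets, and the two moves do not interfere. So $Z$ and the real vertices of those sets induce a subgraph with $\tilde O(s)$ vertices that contains an optimal matching.

Add $t$ fake vertices to each side of this subgraph, obtaining sides $X'$ and $Y'$ of unit masses. Add a dummy column of mass $|X'|-t$, joined to $X'$ at cost zero, and a dummy row of mass $|Y'|-t$, joined to $Y'$ at cost zero. Give all remaining pairs the cost $C'$, including the pair of dummies.

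An optimal plan puts no flow between the dummies, since such flow could be canceled profitably against a matched edge. So it matches exactly $t$ vertices of $X'$ to $Y'$. By the choice of $C'$, it uses as many real edges as possible, namely $s$, and it minimizes their cost. Theorem 13 finds such a plan. □

## A Related work and open problems

The phase *Refine* combines several earlier ideas.

- Descending along cycles, with gradients refreshed only after they have changed appreciably, comes from the flow algorithm of Chen et al. [5].
- Adding and dropping constraints under a bounded potential is the theme of Vaidya's cutting-plane method [19], and Blikstad et al. [3] applied cutting planes to matching.
- Averaging distributions along edges comes from the cut-matching game [13], and measuring its progress by entropy is due to Khandekar, Khot, Orecchia, and Vishnoi [12].
- Revisiting only the vertices that move relative to their surroundings is the principle of the data structures of van den Brand et al. [4], which use an expander decomposition of the stored edges.

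Our walks let us apply the last principle to edges that are not stored. Prop 17 follows the sampling methods of Clarkson [6] and of Karger, Klein, and Tarjan [11].

Haeupler, Jiang, and Saranurak [10] give a combinatorial min-cost flow algorithm with time $n^{2+o(1)}$. It handles edge capacities, which we do not. Linear memory is an explicit goal of some recent practical transportation solvers [7]. In the streaming model, $\tilde O(n)$ space suffices with $\tilde O(\sqrt m)$ passes for weighted bipartite matching [14], and with $n^{3/4+o(1)}$ passes for the unweighted case [1]. Our algorithm reads rows and columns in an adaptive order, so it does not improve those pass bounds.

For **Trans**, the only use of randomness is in estimating overlaps. Computing them directly, by the recurrence in Appendix B, gives a deterministic algorithm with $\tilde O(n)$ bids, $\tilde O(n)$ space, and $\tilde O(n^3)$ time. Whether $\tilde O(n^2)$ time is possible deterministically in that space is open.

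Three other questions remain. Do $\tilde O(n)$ bids suffice when only rows bid? Can the $s^2$ in Theorem 18 be removed, making the time near-linear for sparse graphs too? And is there an analog of Prop 6 for general graphs, where net costs also depend on blossoms?

## B Deferred proofs

**Prop 8.** *Suppose that the lists hold $q=\tilde O(n)$ springs in all. The charges of an event can be computed in time $O(n+q)$. Given $v$, its overlaps with all vertices at all levels can be estimated to within $1/4$ in time $O(\lambda(n\lambda+q))$, with failure probability $2^{-\lambda}$. Both computations take space $O(n\lambda+q)$.*

*Proof.* Fix a level and a vertex $z$. We compute $P_w(z)$ for all $w$ by reading the list from oldest to newest. Start with $g:=\mathbf 1_z$. At a spring with ends $x$ and $y$, update
$$g(x)\leftarrow(1-\theta)g(x)+\theta\big((1-h)g(y)+h\,\mathbf 1_z(x)\big),$$
and simultaneously make the symmetric update at $y$. Here $h=1$ for a deleted spring and $h=1/\lambda$ otherwise. At the end, $g(w)=P_w(z)$.

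The charges of an event at $\sigma$ obey the same recurrence without the term in $\mathbf 1_z$. We start it just after $\sigma$ in the list, with $g=\theta$ at the two ends of $\sigma$ and $g=0$ elsewhere.

The overlap of $v$ and $w$ is the expectation of $\min(1,P_w(z)/P_v(z))$ when $z$ is drawn from $P_v$. We draw $O(\lambda)$ fresh samples $z$ by simulating the walk from $v$, and we run the recurrence for each. Hoeffding's inequality and a union bound over all $w$ and all levels give the claim.

Fixed-point arithmetic with $O(\lambda)$ bits suffices, since the recurrence does not amplify errors. The vertices $z$ with $P_v(z)<1/(100n)$ have total probability at most $1/50$, and for the others the ratios are accurate. In deciding who is content, we round charges upward, by at most $\theta$ in total per event. This can only make a vertex bid sooner. The definition of a broken episode uses the exact charges. □

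**Prop 12.** *Refine makes $O(n\lambda^6)$ bids, uses $O(n\lambda^6)$ words, and takes time $O(n^2\lambda^{15})$ apart from the bids.*

*Proof.* We have $Q<\Delta$ until the last push or deletion, and $N=O(n\lambda^6)$. By Prop 4, there are $O(\Delta/\varepsilon^2)=O(n\lambda^9)$ pushes and events. By Prop 5, the events make a total charge of $O(\theta N+\Delta)=O(\Delta)$.

A bid either starts an episode or makes a vertex content. A vertex must be charged more than $1/20$ to lose that status. So there are $N+2n+O(\Delta)=O(n\lambda^6)$ bids.

Each Dijkstra search either pushes flow or admits a link. Links start waiting at the beginning of the phase, at the $N/\varepsilon$ raises of targets, at disturbances, and when a push gives flow to an empty spring. So there are $O(n\lambda^9)$ searches. Each search, and each computation of charges, takes time $O(n\lambda^6)$. The estimates take time $O(n\lambda^7)$ per bid.

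Orlin's algorithm [16] computes $f_1$ with $O(n\log n)$ shortest-path computations on the $O(n\lambda^6)$ stored edges. Canceling cycles in its support, all of which have cost zero, makes the support a forest in time $O(n^2\lambda^6)$.

All flows are multiples of $\varepsilon\kappa_\lambda$. All flows, lengths, and prices are dyadic numbers with $O(\lambda)$ bits. We store a constant number of them per spring and $O(\lambda)$ per vertex. □

**Prop 17.** *A sufficient set of $\tilde O(s)$ columns can be found in expected time $\tilde O(m+s^2)$ and space $\tilde O(s)$.*

*Proof.* Given a threshold $\pi(x)$ for each $x\in A$, say that a column $y$ *undercuts* $\pi$ if $c(x,y)<\pi(x)$ for some $x\in A$. We store $O(\log n)$ threshold vectors. Let $S$ be the set of real columns outside $Z$ that undercut all of them. We do not store $S$.

We also store a set $K$ of at most $|A|$ columns, and we maintain that $S$, $K$, and the fake columns together suffice. Initially there are no thresholds and $K$ is empty.

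Let $k$ be a large constant times $|A|\log(nC)$. While $|S|>k$, sample each column of $S$ independently with probability $k/|S|$. Let $T_0$ consist of the sample, $K$, and the fake columns. Use Theorem 13 to match all of $A$ into $T_0$ at minimum cost, adding one dummy row, with zero costs, to absorb the remaining columns. Call the matching $M$.

Shift the optimal integer prices so that the dummy row has price zero. Every column of $T_0$ then has nonnegative price, and those left unmatched by $M$ have price zero. Let $\pi$ be the prices of the rows. Some column is unmatched, so $\pi\le C'$. Hence only real edges can undercut $\pi$, and we can enumerate $S$ in time $\tilde O(m)$ by scanning the lists of the columns.

Let $T$ consist of $T_0$ and the columns of $S$ that do not undercut $\pi$. Giving the added columns price zero shows that $M$ is still optimal in $T$. No unmatched column of $T$ undercuts $\pi$. By Prop 16, we maintain sufficiency if we store $\pi$ and replace $K$ by the columns matched in $M$.

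At most $|A|$ sampled columns undercut $\pi$, because any that do must be matched. Consider a fixed threshold vector that is undercut by more than half of $S$. By the Chernoff bound, the probability that at most $|A|$ of those columns are sampled is at most $e^{-k/16}$. Thresholds can be clipped to the integers in $[-C,C']$, so at most $(2C'+1)^{|A|}$ vectors need to be considered.

By the union bound, with probability at least $1/2$ the round at least halves $|S|$ and the sample has size at most $2k$. We discard and repeat any round in which either condition fails, abandoning an oversized sample at once. After $O(\log n)$ successful rounds, $|S|\le k$, and we output $S$, $K$, and the fake columns. Each round takes expected time $\tilde O(m+s^2)$. □
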